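# On Confluence without Termination in CHR-based Type Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type classes with functional dependencies translate to Constraint Handling Rules (CHR), and the resulting programs often fail to terminate. Duck, Haemmerlé and Sulzmann showed that answers are still unique if the program is range-restricted, ground-terminating and locally confluent. We ask whether such programs are actually confluent, on diverging goals as well. For non-overlapping instances without superclasses, we prove that the Consistency Condition and the Weak Coverage Condition for full dependencies imply confluence. Neither termination of any kind nor range-restrictedness is needed. In contrast, the three conditions of Duck et al. do not imply confluence, even for type class programs, and confluence is undecidable for the type class programs that satisfy them.

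**Keywords:** Constraint Handling Rules, confluence, non-termination, type classes, functional dependencies

## 1 Introduction

Constraint Handling Rules (Frühwirth 2009) give a precise account of type inference for Haskell type classes with functional dependencies (Jones 2000; Sulzmann et al. 2007). The standard example is

```
class F a b | a -> b    instance F Int Bool    instance F a b => F [a] [b]
```

The class declaration and the second instance give the rules

```
F a b, F a c ==> b = c      F [a] [b] <=> F a b      F [a] c ==> c = [b]
```

The second rule removes constraints that the first might have used, so the order of rule applications could matter. *Confluence* says that no choice of order is irrevocable. It is usually derived from local confluence and termination by Newman's Lemma (Newman 1942). Here that route is closed, because the goal `F [a] a` diverges.

Duck, Haemmerlé and Sulzmann (2014) recovered part of the conclusion. Their *relaxed conditions* require the program to be range-restricted, ground-terminating and locally confluent. Under these conditions, answers are unique, and every goal with a non-`False` answer is confluent. Other goals are left aside. For instance, suppose one order of rule applications finds a type error. Can another order reach a state from which that error can never be found?

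We therefore ask: *are the non-terminating programs that arise from type classes confluent?* The answer depends on how their critical pairs are joined. Throughout, instances do not overlap, satisfy the usual Consistency Condition, and have no superclasses. Our contributions are as follows.

- We prove that a decidable condition on single instances, *Shallow Coverage*, implies confluence (Section 3). It holds whenever each dependency is covered, or is full and weakly covered. The theorem applies to the program above. It also allows `instance (F a c, F c b) => F [a] [b]`, which is not range-restricted, and `instance F (Maybe [a]) b => F (Maybe a) b`, which diverges on ground goals.
- We give a three-line program that meets the relaxed conditions and can lose a type error for good. We then show that confluence is undecidable under those conditions (Section 4).
- We show that, under Shallow Coverage, a bound on instance steps accepts the same goals for every order of rule applications. For a class of non-recursive programs, Shallow Coverage is also necessary for confluence (Section 5).

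Section 2 fixes definitions, and Section 6 discusses related work.

## 2 Constraint Handling Rules and Type Classes

We use the operational semantics of Duck et al. (2014). Types are finite terms over a signature with infinitely many constants, and $\models$ denotes entailment over these terms. A *state* is a multiset of user constraints together with equations. States are identified up to logical equivalence of the equations, substitution of equals, and renaming of local variables. All unsatisfiable states are the single final state `False`.

A rule applies if the equations entail that distinct constraints of the state match its head. A simplification rule ($\Longleftrightarrow$) replaces these constraints by its body. A propagation rule ($\Longrightarrow$) adds its body, provided this changes the state. Variables occurring only in a body are instantiated by fresh local variables. We write $\rightarrowtail$ for a derivation step.

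A program is *confluent* if any two states derived from a common state have a common reduct. It is *locally confluent* if this holds for states derived in one step. It is *range-restricted* if ground states reduce only to ground states, and *ground-terminating* if no ground state has an infinite derivation.

### 2.1 From Declarations to Rules

A class has finitely many functional dependencies $X\to y$, where $X$ is a set of argument positions and $y\notin X$ is a position. The dependency is *full* if $X\cup\{y\}$ contains every position. For a constraint $g$, we write $g_X$ and $g_y$ for its arguments at these positions.

An instance $D\Rightarrow h$ has a *context* $D$ of class constraints and a *head* $h$. The *generic partner* of $h$ for $X$ is the constraint that agrees with $h$ on $X$ and has distinct fresh variables elsewhere.

A finite set of declarations yields a *type class program* with three kinds of rules (Sulzmann et al. 2007).

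- Each instance gives an *instance rule* $h\Longleftrightarrow D$.
- Each dependency gives an *FD rule* $g,g'\Longrightarrow g_y=g'_y$. Here $g$ has distinct variables as arguments, and $g'$ is its generic partner for $X$.
- Each instance and each dependency of its class give an *improvement rule* $g\Longrightarrow g_y=h_y$, where $g$ is the generic partner of $h$ for $X$.

We always assume the following two conditions. They concern the heads $h,h'$ of any two distinct instances of a class, renamed apart.

- (*Non-Overlap*) The heads $h$ and $h'$ do not unify.
- (*Consistency Condition*) For each dependency $X\to y$, every unifier of $h_X$ and $h'_X$ unifies $h_y$ and $h'_y$.

An instance $D\Rightarrow h$ *covers* $X\to y$ if $\mathit{vars}(h_y)\subseteq\mathit{vars}(h_X)$. It *weakly covers* $X\to y$ if $\mathit{vars}(h_y)\subseteq V$, where $V$ is the least set containing $\mathit{vars}(h_X)$ with the following closure property: for each $g\in D$ and each dependency $X'\to y'$ of its class, $\mathit{vars}(g_{X'})\subseteq V$ implies $\mathit{vars}(g_{y'})\subseteq V$.

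### 2.2 Records

To compare derivations, we remember the constraints they have removed. Fix a goal with user constraints $g_1,\dots,g_m$ and equations $E$.

We name constraint occurrences by *nodes*, and write $\langle u\rangle$ for the constraint at node $u$. The *roots* are $1,\dots,m$, with $\langle i\rangle=g_i$. For each node $u$ and each instance $I=(D\Rightarrow h)$ of its class, fix a copy $D^{u,I}\Rightarrow h^{u,I}$ with its own new variables. The *$I$-children* of $u$ are the nodes $u.(I,1),u.(I,2),\dots$, which carry the constraints of $D^{u,I}$. We omit the superscript $I$ when it is clear. Two nodes are *incomparable* if neither is a prefix of the other.

Write $g\preceq_X h$ for the formula $\exists\,\mathit{vars}(h).\ g_X=h_X$, with $h$ renamed apart from $g$. Write $g\preceq h$ if $X$ contains all positions. The three kinds of rules give three kinds of *moves*, where $h$ is the head of $I$:

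| Move | Premise | Conclusion |
|---|---|---|
| $\mathsf{unf}(u,I)$ | $\langle u\rangle\preceq h$ | $\langle u\rangle=h^{u,I}$ |
| $\mathsf{fd}(u,v,X\to y)$, $u\neq v$ | $\langle u\rangle_X=\langle v\rangle_X$ | $\langle u\rangle_y=\langle v\rangle_y$ |
| $\mathsf{imp}(u,I,X\to y)$ | $\langle u\rangle\preceq_X h$ | $\langle u\rangle\preceq_{X\cup\{y\}} h$ |

A *record* $K$ has a *shape* $Z_K$ and a *store* $\varphi_K$. The shape is a finite partial map from nodes to instances, and $u$ is *unfolded by $I$* if $Z_K(u)=I$. The store is a formula, taken up to equivalence. The nodes of $K$ are the roots and the $Z_K(u)$-children of each unfolded node $u$. Those that are not unfolded are *live*. A live node has *height* 0. An unfolded node has height one more than the maximum height of its children, with $\max\emptyset=0$.

A move is *legal* in $K$ if its nodes are live and $\varphi_K$ entails its premise. It conjoins its conclusion to the store, and $\mathsf{unf}(u,I)$ also sets $Z(u)=I$. We write $K\sigma$ for the result of a legal sequence $\sigma$, and call it a *successor* of $K$. We consider only successors of the initial record $(\emptyset,E)$.

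A record is *failed* if its store is unsatisfiable. Moves remain allowed in failed records, and lead to failed records. Two records are *joinable* if they have successors that are equal or both failed.

The live constraints and the store of $K$ form a CHR state, in which all new variables are local. The conclusion of $\mathsf{unf}(u,I)$ just names the matching substitution. Hence a legal move induces a derivation step or leaves the state unchanged. Conversely, every derivation step is induced by a legal move that changes the record.

Unfolding a node never loses an improvement.

**Lemma 1.** *Suppose $u$ is unfolded in $K$. Then $\varphi_K$, together with the premise of an improvement move at $u$, entails the conclusion of that move.*

*Proof.* Under any solution of $\varphi_K$, the constraint $\langle u\rangle$ is an instance of the head of $Z_K(u)$. If the move belongs to $Z_K(u)$, this gives the conclusion. Otherwise the premise supplies a unifier of the two heads on $X$. By the Consistency Condition it also unifies them on $y$. ∎

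There are finitely many improvement moves at the nodes of $K$. Let $K^+$ be obtained by making legal ones until the store no longer changes, and let $\varphi_K^+$ be its store. Call a formula *closed* under a move if it entails the conclusion whenever it entails the premise. By Lemma 1, $\varphi_K^+$ is the weakest formula that entails $\varphi_K$ and is closed under the improvement moves at all nodes of $K$, live or not. Therefore

$$\varphi_L^+\models\varphi_K^+\quad\text{for every successor $L$ of $K$.}\tag{1}$$

## 3 Confluence without Termination

Our criterion says that an FD step disabled by an instance step can be made up for without unfolding any context constraint.

**Definition (Shallow Coverage).** A program satisfies *Shallow Coverage* if the following hold for each instance $D\Rightarrow h$ and each dependency $X\to y$ of its class that it does not cover.

- **(S1)** The improvement rules of this instance reduce the generic partner of $h$ for $X$ to a constraint that matches $h$.
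- **(S2)** The FD rules reduce $(D,\ D',\ h_X=h'_X)$ to a state that entails $h_y=h'_y$. Here $D'\Rightarrow h'$ is a renamed copy of the instance, and all variables are global.

Both tests only propagate equations over a fixed set of constraints, so they are decidable.

**Proposition 1.** *If $X\to y$ is full and $D\Rightarrow h$ weakly covers it, then (S1) and (S2) hold.*

*Proof.* By fullness, the improvement rule for $X\to y$ establishes (S1).

For (S2), the equation $h_X=h'_X$ identifies each variable of $h_X$ with its copy. Suppose the variables of $g_{X'}$ have been identified with their copies, where $g\in D$ and $X'\to y'$ is a dependency of its class. The FD rule, applied to $g$ and its copy, then does the same for the variables of $g_{y'}$. So every variable of the closure $V$ can be identified with its copy. ∎

Our main result is the following.

**Theorem 1 (Confluence).** *Every type class program without superclasses that satisfies Non-Overlap, the Consistency Condition and Shallow Coverage is confluent.*

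*In particular, Shallow Coverage may be replaced by the requirement that, for each instance, each dependency of its class is covered, or is full and weakly covered.*

The proof uses three lemmas, all under the hypotheses of the theorem. The first recovers a missed FD step. That is not yet confluence, since the recovery unfolds more nodes and adds more equations, which the other derivation must match in turn. The other two lemmas prevent this exchange from going on forever.

### 3.1 Recovering a Missed Dependency

A sequence of moves *leads from $\alpha$ to $\beta$* if each premise follows from $\alpha$ and the earlier conclusions, and $\beta$ follows from $\alpha$ and all the conclusions.

Suppose $I=(D\Rightarrow h)$ does not cover $X\to y$, and let $u,v$ be incomparable nodes of its class. Then (S1) provides improvement moves at $v$ that lead from $\langle v\rangle\preceq_X h$ to $\langle v\rangle\preceq h$. Likewise, (S2) provides $\mathsf{fd}$ moves on the $I$-children of $u$ and $v$ that lead from $h^u_X=h^v_X$ to $h^u_y=h^v_y$.

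**Lemma 2 (Recovery).** *Let $u,v$ be incomparable nodes in a shape $Z$, both of height at most $n$. Suppose they belong to a class with dependency $X\to y$. There is a single sequence $\rho$ of moves such that, for every record $K$ of shape $Z$ with $\varphi_K\models\langle u\rangle_X=\langle v\rangle_X$:*

1. *The sequence $\rho$ is legal in $K$, and $\varphi_{K\rho}\models\langle u\rangle_y=\langle v\rangle_y$.*
2. *It unfolds only nodes in the subtrees of $u$ and $v$, and these two nodes still have height at most $n$ afterwards.*
3. *If one of $u,v$ is unfolded by $I$ in $Z$ and $\rho$ unfolds the other, then it does so by $I$, and $I$ does not cover $X\to y$.*

*Proof.* We use induction on $n$. If both nodes are live, take $\rho=\mathsf{fd}(u,v,X\to y)$. Otherwise $n\geq1$, and by symmetry we may assume that $u$ is unfolded by $I=(D\Rightarrow h)$. The store then entails $\langle u\rangle=h^u$, and hence $\langle v\rangle\preceq_X h$.

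If $v$ is unfolded by an instance other than $I$, the Consistency Condition shows that the required equation already holds. Take $\rho$ empty. So assume that $v$ is live or unfolded by $I$.

*Case 1: $I$ covers $X\to y$.* Take $\rho=\mathsf{imp}(v,I,X\to y)$ if $v$ is live, and $\rho$ empty otherwise. Afterwards both $\langle u\rangle$ and $\langle v\rangle$ match $h$ on $X\cup\{y\}$. The two matching substitutions agree on $\mathit{vars}(h_X)$, and so on $\mathit{vars}(h_y)$.

*Case 2: $I$ does not cover $X\to y$.* If $v$ is live, begin with the moves of (S1) at $v$, followed by $\mathsf{unf}(v,I)$. Both nodes are now unfolded by $I$, and the store entails $h^u_X=h^v_X$. Their children are pairwise incomparable and have height at most $n-1$.

Let $\mu_1,\dots,\mu_k$ be the moves of (S2). For $j=1,\dots,k$, apply the induction hypothesis to the current shape and to the nodes and dependency of $\mu_j$. Append the resulting sequence. The premise of $\mu_j$ holds at that point, because the earlier conclusions have been established, and the appended sequence establishes the conclusion of $\mu_j$. By (2) of the induction hypothesis, all the children keep height at most $n-1$, so the hypothesis remains applicable.

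At the end the store entails $h^u_y=h^v_y$, as required. Every choice depended only on the shape, and (2) and (3) hold by construction. ∎

Since $\rho$ depends only on the shape, two records of the same shape can execute it together.

**Lemma 3 (Equal Shapes).** *Two records with the same shape have a common successor.*

*Proof.* Let $K$ and $L$ be the records. Let $\mu_1,\dots,\mu_k$ list the moves that produced $K$ from the initial record, followed by those that produced $L$. Each premise in this list follows from $E$ and the earlier conclusions.

We construct sequences $\sigma_j$, legal in both $K$ and $L$, such that the stores of $K\sigma_j$ and $L\sigma_j$ entail the conclusions of $\mu_1,\dots,\mu_j$. Let $\sigma_0$ be empty. The records $K\sigma_{j-1}$ and $L\sigma_{j-1}$ have the same shape and contain the nodes of $\mu_j$. Both stores entail its premise.

- If $\mu_j=\mathsf{unf}(u,I)$, then $u$ is unfolded by $I$ in both records. Append nothing.
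- If $\mu_j$ is an improvement move, append it if its node is live. Otherwise its conclusion already holds, by Lemma 1.
- If $\mu_j$ is an $\mathsf{fd}$ move, its two nodes were once live together, so they are incomparable. Append the sequence given by Lemma 2.

Let $\psi$ be the conjunction of the conclusions in $\sigma_k$. The final stores are $\varphi_K\wedge\psi$ and $\varphi_L\wedge\psi$. Each entails both $\varphi_K$ and $\varphi_L$, so they are equivalent. Hence $K\sigma_k=L\sigma_k$. ∎

### 3.2 Reaching a Common Shape

A record $B$ is *just ahead of* a record $A$ if:

- $\varphi_B\models\varphi_A$ and $Z_B$ extends $Z_A$; and
- every node $q$ that is unfolded in $B$ but not in $A$ is live in $A$, and $\varphi_A^+$ entails the premise of $\mathsf{unf}(q,Z_B(q))$.

We call the set of these nodes $q$ the *gap*. As $B$ follows the moves of $A$, the gap may gain nodes, but it stays one level deep.

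**Lemma 4 (Staying Ahead).** *Let $B$ be just ahead of $A$, and let $A'=A\mu$ for a legal move $\mu$. Then either some successor $B'$ of $B$ is just ahead of $A'$, or $B$ and $(A')^+$ are both failed.*

*Proof.* Let $Q$ be the gap. The store $\varphi_B$ entails the premise of $\mu$. By equation (1), every node of $Q$ that is still live in $A'$ continues to satisfy the condition on gap nodes.

*Case 1: no node of $\mu$ is in $Q$.* The nodes of $\mu$ are live in $B$. Take $B'=B\mu$. The gap is unchanged.

*Case 2: $\mu$ is an improvement move at a node of $Q$.* By Lemma 1, $\varphi_B$ entails its conclusion. Take $B'=B$.

*Case 3: $\mu=\mathsf{unf}(q,J)$ with $q\in Q$.* If $J=Z_B(q)$, take $B'=B$; the node $q$ leaves the gap. Otherwise $\varphi_B$ and $\varphi_{A'}^+$ both entail that $\langle q\rangle$ matches the heads of two distinct instances. By Non-Overlap, both are unsatisfiable.

*Case 4: $\mu$ is an $\mathsf{fd}$ move for $X\to y$ on nodes $q$ and $v$, with $q\in Q$.* Every node unfolded in $B$ is a node of $A$, and $q,v$ are live in $A$. So $q$ and $v$ have height at most 1 in $B$. Let $B'=B\rho$, where $\rho$ is given by Lemma 2 with $n=1$. Then $\varphi_{B'}\models\varphi_{A'}$.

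By Lemma 2(2), the only node that $\rho$ can unfold is $v$. Suppose it does. By Lemma 2(3), it uses $I=Z_B(q)$, and $I$ does not cover $X\to y$. Let $h$ be the head of $I$. The formula $\varphi_{A'}^+$ entails $\langle q\rangle\preceq h$ and $\langle q\rangle_X=\langle v\rangle_X$, and hence $\langle v\rangle\preceq_X h$. It is closed under improvement moves at $v$, so by (S1) it entails $\langle v\rangle\preceq h$. Since $v$ is live in $A'$, it satisfies the condition on gap nodes. ∎

*Proof of Theorem 1.* Fix a goal, and consider its records with all failed records identified. A rewriting system is confluent if every one-step reduct of an element is joinable with every many-step reduct of that element (Baader and Nipkow 1998, Theorem 2.1.5).

So let $K$ be a record, $\mu$ a legal move, and $A$ a successor of $K$. The record $K\mu$ is just ahead of $K$. Apply Lemma 4 along the moves from $K$ to $A$.

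If the second alternative ever occurs, then $K\mu$ has a failed successor, and $A^+$ is failed by equation (1). Otherwise $K\mu$ has a successor $B$ that is just ahead of $A$. In $A^+$, every node of the gap can legally be unfolded by the instance that $B$ used. This gives a successor of $A$ with the same shape as $B$, and Lemma 3 joins the two.

Thus any two records of the goal are joinable. Derivations lift to sequences of moves, and sequences of moves induce derivations. Hence the program is confluent. ∎

## 4 The Relaxed Conditions Do Not Imply Confluence

It is tempting to replace Shallow Coverage by local confluence, perhaps with the help of ground termination. This fails as soon as one critical pair is allowed a second level of unfolding.

### 4.1 A Type Error That Can Be Lost

Let $P_0$ be the program generated by

```
class W a b | a -> b
class C a b c e s | b -> c, c -> e, c -> s
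instance (W a b, C b c d e s) => C a b c e (d,s)
```

Its only non-trivial improvement rule is `C a b c e t ==> t = (d,s)`. Thus a `C` constraint can always be improved and then unfolded. Its first three arguments form a window that slides along the stream held in its last argument.

**Theorem 2 (Non-Confluence).** *The program $P_0$ is range-restricted, ground-terminating and locally confluent. There are states $G\rightarrowtail^*G'$ such that `False` is derivable from $G$ but not from $G'$. In particular, $P_0$ is not confluent.*

*Proof.* *Ground states.* Every variable of the context occurs in the head, and a propagation step on a ground state can only yield `False`. Each instance step shrinks the last argument of a `C` constraint. So $P_0$ is range-restricted and ground-terminating.

*Local confluence.* Two legal moves commute if neither unfolds a node of the other. In a non-failed record, two legal unfoldings of the same node coincide.

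It remains to consider a move $\mu$ that unfolds $u$ and a propagation move $\nu$ that uses $u$. It suffices to find $\rho$, legal in $K\mu$, that establishes the conclusion of $\nu$, for then $K\mu\rho=K\nu\mu\rho$. If $\nu$ is an improvement move, the empty sequence works by Lemma 1.

Otherwise, improve and unfold the other node of $\nu$. The two nodes now carry `C a b c e (d,s)` and `C a' b' c' e' (d',s')`. Their `C`-children are

```
C b c d e s        C b' c' d' e' s'
```

- Suppose the premise of $\nu$ is $c=c'$. On the children, the first dependency gives $d=d'$. The other two then give $e=e'$ and $s=s'$.
- Suppose the premise is $b=b'$. Improve and unfold both children. This produces `W b c` and `W b' c'`, which give $c=c'$.

*Non-confluence.* Let $G$ be

$$\mathtt{C}\ a_0\ a_1\ a_2\ \mathtt{Int}\ s,\qquad \mathtt{C}\ a_0\ a_1\ a_2'\ \mathtt{Bool}\ s'.$$

The first dependency gives $a_2=a_2'$, and the second then gives `False`.

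Let $G'$ be obtained from $G$ by improving and unfolding the first constraint. Put $a_0'=a_0$ and $a_1'=a_1$. Let $a_3,a_4,\dots$ and $a_3',a_4',\dots$ be the stream elements that improvement introduces in $s$ and $s'$. We claim that every state derived from $G'$ is satisfiable and has the user constraints

$$\begin{array}{ll}
\mathtt{C}\ a_i\ a_{i+1}\ a_{i+2}\ \mathtt{Int}\ \_\,, & \mathtt{W}\ a_l\ a_{l+1}\quad(0\le l<i),\\
\mathtt{C}\ a'_j\ a'_{j+1}\ a'_{j+2}\ \mathtt{Bool}\ \_\,, & \mathtt{W}\ a'_l\ a'_{l+1}\quad(0\le l<j),
\end{array}$$

for some $i\geq1$ and $j\geq0$. Moreover, apart from the bindings that spell out the two streams, its only equations have the form $a_l=a'_l$ with $l\leq i$.

This holds in $G'$, and improvement and instance steps preserve it. The FD rule of `W` applies only to a pair $\mathtt{W}\ a_l\ a_{l+1}$, $\mathtt{W}\ a'_l\ a'_{l+1}$ with $l<i$. It adds $a_{l+1}=a'_{l+1}$, which is permitted. An FD rule of `C` would need $a_{i+1}$ or $a_{i+2}$ to equal a primed variable, so none applies. This proves the claim, and so `False` is not derivable from $G'$. ∎

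The program $P_0$ satisfies (S1) for all three dependencies of `C`, and (S2) for the last two. For `b -> c`, the test (S2) would succeed if it could first improve and unfold the context once. Theorem 1 therefore cannot be extended by even one level of unfolding.

### 4.2 Undecidability

Confluence of terminating CHR programs is decidable (Abdennadher et al. 1999). Under ground termination it is not, even when local confluence is given.

**Theorem 3 (Undecidability).** *Confluence is undecidable for type class programs that satisfy Non-Overlap and the Consistency Condition and are range-restricted, ground-terminating and locally confluent.*

*Proof.* It is undecidable whether a deterministic two-counter machine $M$ halts when started with empty counters (Minsky 1967). Represent counters by `Zero` and `Succ`, and control states by constants, including distinct states `Start` and `Halt`. Then $M$ is a finite set of non-overlapping transitions $(p,m,n)\mapsto(p',m',n')$ between patterns. In each transition $p\neq\mathtt{Halt}$, and every variable on the right occurs on the left.

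Let $P_M$ have the classes `W` and `C` of $P_0$, together with

```
class V c w | c -> w
class R p m n s c w
instance (W a b, C b c d e s, R Start Zero Zero s c (e,(d,s)))
                            => C a b c e (d,s)
instance R p' m' n' s c w   => R p m n (d,s) c w     -- one per transition
instance V c w              => R Halt m n s c w
```

Non-Overlap, the Consistency Condition and range-restrictedness are immediate. On ground states, each instance step decreases the multiset of sizes of the stream arguments of `C` and `R`. This gives ground termination. Since `R` has no dependencies and `V` has no instances, the proof of local confluence in Theorem 2 carries over. We show that $P_M$ is confluent exactly when $M$ halts.

*Suppose $M$ does not halt.* No `V` constraint arises from the goal $G$ of Theorem 2, and steps on `R` constraints bind no variables. The argument of Theorem 2 applies with the `R` constraints ignored. So $P_M$ is not confluent.

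*Suppose $M$ halts after $N\geq1$ steps.* Fix any goal, and let $u$ be a node carrying `C a b c e t`. Define a sequence $\pi_u$ as follows. First improve and unfold $u$ and its first $N$ descendants of class `C`. This supplies the `R`-child of $u$ with $N$ stream elements. Then unfold that child and its descendants down to a `V` node.

Every premise in $\pi_u$ follows from earlier conclusions, and $\pi_u$ creates nodes carrying `W b c` and `V c (e,t)`. An $\mathsf{fd}$ move on `C` nodes $u,v$ can therefore be replaced by $\pi_u\pi_v$, followed by one $\mathsf{fd}$ move on `W` or `V` nodes. The replacement leads from the premise of the original move to its conclusion.

Now take any two records $K$ and $L$. Concatenate the moves that produced them, and make this replacement throughout. Call the resulting list $\lambda$, and let $\Phi$ be the conjunction of $E$ and all its conclusions. Then:

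- the list $\lambda$ leads from $E$ to $\Phi$, and $\Phi$ entails $\varphi_K$ and $\varphi_L$;
- it contains every unfolding made in $K$ or $L$; and
- each node it uses is a root or is created by an earlier move.

Run $\lambda$ from $K$, skipping every move that uses an already unfolded node, and stopping if the record fails. By induction, unless the run stops, each move has its conclusion entailed once it has been processed. For $\mathsf{unf}(u,I)$, the node $u$ is then also unfolded by $I$. Indeed, executed moves are legal, and no $\mathsf{fd}$ move is skipped, because `W` and `V` have no instances. A skipped improvement is covered by Lemma 1. A skipped unfolding has already been made with the same instance, by Non-Overlap.

Every store on this run is entailed by $\Phi$. If $\Phi$ is satisfiable, the run therefore ends with store $\Phi$ and with the shape given by the unfoldings in $\lambda$. Otherwise it ends in a failed record. The same holds for the run from $L$. So $K$ and $L$ are joinable, and $P_M$ is confluent. ∎

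## 5 Practical Implications for Type Classes

### 5.1 Bounded Type Inference

With GHC's `UndecidableInstances` flag, inference is abandoned once a bound is exceeded. Theorem 1 tells us which goals the CHR model of such a solver accepts.

**Corollary 1.** *Let $P$ satisfy the hypotheses of Theorem 1, and let $S$ be a goal.*

1. *The logical reading of $P$ is consistent.*
2. *If `False` is derivable from $S$, it is derivable from every reduct of $S$.*
3. *Suppose some derivation from $S$ ends in a final state $T\neq\mathtt{False}$. Then all derivations from $S$ are finite. Every maximal one ends in $T$ and unfolds the same nodes by the same instances.*

*Proof.* Confluent CHR programs have consistent logical readings (Abdennadher et al. 1999; Haemmerlé et al. 2011), which gives (1). Part (2) holds because `False` is final.

For (3), first note that no legal move changes a record whose state is final and not `False`. An unfolding would be a derivation step. A propagation move with a new conclusion would either fail or properly instantiate the live constraints. It would then change the state, and so also be a step.

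Let $K_T$ be the record of the given derivation. The proof of Theorem 1 shows that every record of $S$ is joinable with $K_T$. Hence every record has $K_T$ as a successor, is not failed, and uses only nodes of $K_T$. There are finitely many moves on these nodes, and each changes the record at most once along a derivation. So all derivations are finite. The last record of a maximal derivation has no successor but itself, and therefore equals $K_T$. ∎

Suppose the bound limits the number of instance steps, or their nesting depth. If one order of rule applications reaches a non-`False` answer within the bound, then every order does. No termination analysis is needed for this guarantee.

### 5.2 Necessity of Shallow Coverage

Shallow Coverage examines one instance at a time. For an isolated non-recursive instance with a simplified context, it is exact.

**Proposition 2.** *Let $P$ have a single instance $D\Rightarrow h$. Assume that the class of $h$ does not occur in $D$, and that no FD step applies to $D$. Then local confluence, confluence and Shallow Coverage are equivalent for $P$.*

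*Proof.* By Theorem 1, it suffices to derive Shallow Coverage from local confluence. Let $X\to y$ be a dependency that is not covered, and let $g$ be the generic partner of $h$ for $X$. Obtain $D'\Rightarrow h'$ by renaming the variables that do not occur in $h_X$. Then $h_y\neq h'_y$.

The state $(h,g)$ reduces to $(D,g)$ and to $(h,g,h_y=g_y)$. By local confluence, some derivation from $(D,g)$ reaches a state that entails $h_y=g_y$.

Until the first instance step of that derivation, its equations are consequences of $g=h'$. Indeed, improvement steps act only on $g$ and preserve this property. No FD step applies, because $g$ is the only constraint of its class and $g=h'$ does not constrain the variables of $D$. Now $g=h'$ does not entail $h_y=g_y$. So an instance step on $g$ must occur, which proves (S1).

At that point the equations say exactly that $g=h'$ for some values of the renamed variables. The step therefore yields $(D,D',g=h')$. Only FD rules apply from then on, and they derive $h_y=h'_y$. This is (S2). ∎

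For example, consider

```
class G a b | a -> b    class H a b c | a -> b    instance G a b => H [a] [b] Bool
```

The instance weakly covers the dependency of `H` but violates (S1). So the program is not even locally confluent. This agrees with the observation of Sulzmann et al. (2007) that weak coverage is insufficient for non-full dependencies.

## 6 Conclusion and Related Work

The translation to CHR, weak coverage and fullness come from Sulzmann et al. (2007). Their confluence results, like the observable confluence results of Duck et al. (2007), rely on termination. The closest earlier result is that of Duck et al. (2014), who obtain unique answers, and confluence of goals with a non-`False` answer, under the relaxed conditions. Their theorem is not limited to type classes. For the programs of Theorem 1, we remove both ground termination and range-restrictedness and obtain confluence on all goals. Theorems 2 and 3 show that their own conclusion cannot be strengthened in this way.

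General criteria for non-terminating CHR programs include strong confluence (Haemmerlé and Fages 2007; Raiser and Tacchella 2007) and the more powerful rule-decreasingness of Haemmerlé (2012). For the class `F`, the natural join after an instance step applies the instance rule again and then the FD rule. This diagram is not decreasing for any ordering of the rules, and the rules involved do not form a terminating subprogram.

Several ingredients have familiar ancestors. Condition (S2) is a form of the chase test for implication of dependencies (Maier et al. 1979). The induction in Lemma 2 is an operational version of the usual argument that instances respect a dependency (Jones and Diatchki 2008; see also Marmaduke et al. 2025). Lemma 4 plays the role of the strip lemma in proofs of the Church–Rosser theorem (Barendregt 1984). What makes them work here is that recovery depends only on the shape and does not increase the maximum height.

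We have not treated superclass rules, overlapping instances, or the removal of duplicate constraints. Our results concern the CHR model, and a compiler that also solves constraints coinductively goes beyond it. Extending Theorem 1 to these features remains open.
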